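# Arbitrarily Slow Adjoint Convergence of an SQP Method for Phase-Field Fracture Control on an Annulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hehl, Mohammadi, Neitzel and Wollner proposed an SQP method for the control of phase-field fracture that keeps irreversibility as a complementarity constraint in each subproblem. We show that their coercivity and growth assumptions imply no convergence rate for its primal-dual iterates in function space, even if strict complementarity, unique multipliers and global quadratic growth are added. Our examples are posed on an annulus, with isotropic elasticity, residual stiffness at most $1/2$, and suitable rotationally symmetric starting points arbitrarily close to the solution. For every null sequence, we construct smooth data for which the method converges, but the adjoint error eventually exceeds that sequence and the control error at step $k$ eventually exceeds $k^{-2k}$. Both bounds follow from a two-sided error recursion, which also shows that every number in $(1,(1+\sqrt5)/2]$ occurs as an exact Q-order.

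**Mathematics Subject Classification (2020).** Primary 49M15; Secondary 49J40, 74R10, 90C33.

**Keywords.** optimal control, phase-field fracture, complementarity constraints, SQP methods, lower bounds.

## 1. Introduction

In this paper, we study the speed of an algorithm proposed by Hehl, Mohammadi, Neitzel and Wollner [2] for the tracking-type control of one time step of a phase-field fracture model. The model contains an irreversibility constraint, which was treated by penalization in [6, 7]. Two methods of sequential quadratic programming (SQP) are formulated in [2]. The first applies to the penalized problem, and Hehl and Neitzel [3] have since proved its local quadratic convergence. The second, [2, Algorithm 5.1], avoids finite element constants that depend on the penalty parameter: it linearizes the operator but retains the complementarity condition. Its subproblems are analyzed in [2], while its convergence is left open.

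In finite dimensions, the second method goes back to Scholtes [10]. Nurkanović [8] has proved local quadratic convergence under a linear independence condition and a second order condition, without strict complementarity. Known slowdowns of SQP at degenerate solutions are tied to nonunique multipliers [4, 13]. In function space, the order of semismooth Newton methods is known to depend on quantitative forms of strict complementarity [12], and Papadopoulos and Hintermüller [9] have shown that active set methods for obstacle problems deteriorate under mesh refinement. The effect described here occurs with unique multipliers and with every variational inequality solved exactly.

In Section 2, we recall the algorithm and the assumptions of [2]. In Section 3, we construct a family of control problems for an annulus under torsion. At the unique minimizer, damage grows in the band $2<|x|<3$. The multiplier of the irreversibility constraint is positive outside the closed band, and we can prescribe how fast it vanishes at the inner edge.

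Section 4 analyzes one SQP step. A pressure error of size $t$ does not affect the phase-field to first order, but it makes the linearized model underestimate the elastic energy density by order $t^2$. The subproblem compensates by changing the torque. The two effects have different radial profiles, so the band moves inward. The adjoint moves with it, and the resulting change of the Hessian produces the next pressure error.

In Section 5, we obtain sequences of iterates that satisfy

$$\Lambda(s_{k+1})\asymp E_k^2,\qquad E_{k+1}\asymp (s_k-s_{k+1})E_k .$$

Here $E_k$ is the control error, $s_k$ is comparable to the $L^2$-error of the adjoint, and $\Lambda(s)$ is comparable to the mass of the multiplier within distance $s$ of the inner edge. Along these sequences, Assumptions 2.3, 5.2 and 5.5 of [2] hold with uniform constants. If the multiplier vanishes to order $n\ge1$, the exact Q-order is $\frac12(1+\sqrt{1+8/(n+1)})$. For suitable $C^\infty$ data, the adjoints converge as slowly as we please, and the controls converge superlinearly but with no order above one.

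The domain in [2] is a polygon. The continuous problem and the algorithm make sense without change on an annulus, and our proof uses its symmetry. We make no claim about polygons, generic starting points or discretized problems.

## 2. Problem Setting

### 2.1. Model Problem and Notation

Let $r=|x|$ and $\Omega=\{x\in\mathbb R^2:1<r<5\}$, with $\Gamma_D=\{r=1\}$ and $\Gamma=\{r=5\}$. We fix arbitrary parameters

$$\varepsilon,\alpha>0,\quad \eta\ge0,\quad 0<\kappa\le\tfrac12,\quad \mathbb Ce=c_1e+c_2(\operatorname{tr}e)\,\mathrm{Id},\quad c_1>0,\ c_2\ge0 .$$

The spaces are $Q=L^2(\Gamma;\mathbb R^2)$ and $V=V_u\times V_\varphi$, where $V_u=\{v\in H^1(\Omega;\mathbb R^2):v|_{\Gamma_D}=0\}$ and $V_\varphi=H^1(\Omega)$. We write $\mathbf u=(u,\varphi)$ and $\mathbf v=(v^u,v^\varphi)$, and $\|\cdot\|$ is the $L^2$-norm. In equations in $V^*$, vector fields act on $v^u$, while scalar functions and elements of $V_\varphi^*$ act on $v^\varphi$. For $j=0,1$, let

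$$\|\mathbf v\|_j=\|v^u\|_{C^{j+1}}+\|v^\varphi\|_{C^j}.$$

Let $e(u)$ be the symmetric gradient, and put $a(u,v)=\mathbb Ce(u):e(v)$ and $g(\varphi)=(1-\kappa)\varphi^2+\kappa$. The operators of [2] are $\langle Bq,\mathbf v\rangle=(q,v^u)_Q$ and

$$\langle A(\mathbf u),\mathbf v\rangle=\int_\Omega g(\varphi)a(u,v^u)+\varepsilon\nabla\varphi\cdot\nabla v^\varphi+\Big(\tfrac12g'(\varphi)a(u,u)-\tfrac{1-\varphi}{\varepsilon}+\eta(\varphi-\varphi^-)\Big)v^\varphi .$$

Given the previous phase-field $\varphi^-$ and a target $u_d$, the control problem is

$$\begin{gathered}\min\ J(q,\mathbf u)=\tfrac12\|u-u_d\|^2+\tfrac\alpha2\|q\|_Q^2\\ \text{s.t. } A(\mathbf u)+\lambda=Bq,\quad \lambda\ge0,\quad\varphi\le\varphi^-,\quad\langle\lambda,\varphi^--\varphi\rangle=0,\end{gathered}\tag{NLP$^{\rm VI}$}$$

where $\lambda\in V_\varphi^*$ and $\mathbf u\in V\cap W^{1,p}$ for some $p>2$. Since $A$ is the derivative of an energy, the forms defined by $A'$ and $A''$ are symmetric in all their arguments. We have

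$$\begin{aligned}\langle A''(\mathbf u)[\mathbf v,\mathbf v],\mathbf z\rangle=\int_\Omega\ &2g'(\varphi)v^\varphi a(v^u,z^u)+g''(v^\varphi)^2a(u,z^u)\\ &+z^\varphi\big(g'(\varphi)a(v^u,v^u)+2g''v^\varphi a(u,v^u)\big).\end{aligned}\tag{2.1}$$

### 2.2. The SQP Algorithm and its Assumptions

Let $(q,\mathbf u,\lambda,\mathbf z)$ be an iterate. We mark the unknowns of the subproblem by a subscript $+$ and write $\mathbf d=(d^q,\mathbf d^{\mathbf u})=(q_+-q,\mathbf u_+-\mathbf u)$. Up to an additive constant in the objective, the subproblem of [2] is

$$\begin{gathered}\min\ J(q_+,\mathbf u_+)-\tfrac12\langle A''(\mathbf u)[\mathbf d^{\mathbf u},\mathbf d^{\mathbf u}],\mathbf z\rangle\\ \text{s.t. } A(\mathbf u)+A'(\mathbf u)\mathbf d^{\mathbf u}+\lambda_+=Bq_+,\\ \lambda_+\ge0,\quad\varphi_+\le\varphi^-,\quad\langle\lambda_+,\varphi^--\varphi_+\rangle=0.\end{gathered}\tag{QP$^{\rm VI}$}$$

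If $A'(\mathbf u)$ is coercive, each control determines exactly one feasible point, whose objective value we denote by $j(q_+)$. The next three conditions are Assumptions 2.3, 5.2 and 5.5 of [2]. We will prove them for our examples.

**Assumption 2.1.** There is $c>0$ such that:

- (H1) $\langle A'(\mathbf u)\mathbf v,\mathbf v\rangle\ge c\|\mathbf v\|_V^2$ for all $\mathbf v\in V$.
- (H2) Every feasible step satisfies $\|d^u\|^2+\alpha\|d^q\|_Q^2-\langle A''(\mathbf u)[\mathbf d^{\mathbf u},\mathbf d^{\mathbf u}],\mathbf z\rangle\ge c\|\mathbf d\|^2_{Q\times L^2}$.
- (H3) There is a control $q_+$ with $j(\tilde q)\ge j(q_+)+c\|\tilde q-q_+\|_Q^2$ for all $\tilde q\in Q$.

We call a feasible point *strictly complementary with band $I$* if $I\Subset(1,5)$ is an open interval, $\{\varphi_+<\varphi^-\}=\{r\in I\}$, and $\lambda_+$ is a bounded function that is positive outside the closed band. The optimality system at such a point is

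$$A'(\mathbf u)\mathbf z_++A''(\mathbf u)[\mathbf d^{\mathbf u},\mathbf z]=u_+-u_d-\mu_+,\tag{2.2a}$$

$$z_+^\varphi=0\ \text{ a.e. on }\{\lambda_+>0\},\qquad \mu_+=0\ \text{ in }\{\varphi_+<\varphi^-\},\tag{2.2b}$$

$$\alpha q_++B^*\mathbf z_+=0,\tag{2.2c}$$

with $(\mathbf z_+,\mu_+)\in V\times V_\varphi^*$. Setting $\mathbf u_+=\mathbf u$ gives the system for (NLP$^{\rm VI}$).

Let $V_I=\{\mathbf v\in V:v^\varphi=0\text{ for }r\notin I\}$. Condition (2.2b) says that $\mathbf z_+\in V_I$ and that $\mu_+$ annihilates $V_I$. It therefore implies the C-stationarity relations used in [2]. Under (H1), the multipliers in (2.2) are unique.

**Algorithm 2.2** ([2, Algorithm 5.1])**.** Stop if the current iterate is a KKT point of (NLP$^{\rm VI}$). Otherwise, replace it by a KKT point $(q_+,\mathbf u_+,\lambda_+,\mathbf z_+)$ of (QP$^{\rm VI}$) and repeat.

In our examples, the new iterate is always the unique global minimizer of the subproblem, together with its multipliers from (2.2).

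### 2.3. A Sufficient Condition for (QP$^{\rm VI}$)

Sign conditions of the following kind were developed for the control of the obstacle problem by Kunisch and D. Wachsmuth [5] and by Christof and G. Wachsmuth [1].

**Lemma 2.3.** *There are $\beta,C_0>0$, depending only on the fixed parameters, with the following properties. If $\|\mathbf u-(0,1)\|_0\le\beta$, then (H1) holds with a uniform constant, and any two feasible points $(q_+,\mathbf u_+,\lambda_+)$ and $(\tilde q,\tilde{\mathbf u},\tilde\lambda)$ of (QP$^{\rm VI}$) satisfy*

$$\|\tilde{\mathbf u}-\mathbf u_+\|_V^2+\langle\lambda_+,\varphi^--\tilde\varphi\rangle\le C_0\|\tilde q-q_+\|_Q^2.\tag{2.3}$$

*Suppose also that $\|\mathbf z\|_0\le\beta$ and that the first point is strictly complementary and satisfies (2.2), with $z_+^\varphi\le0$ and $\mu_+\le\beta\lambda_+$. Then (H3) holds with $c=\alpha/4$.*

*Proof.* The operator $A'(0,1)$ is coercive by Korn's inequality, and $A'(\mathbf u)$ is a small perturbation of it. Put $\mathbf y=\tilde{\mathbf u}-\mathbf u_+$ and test $A'(\mathbf u)\mathbf y+\tilde\lambda-\lambda_+=B(\tilde q-q_+)$ with $\mathbf y$. This gives (2.3), because

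$$\langle\tilde\lambda-\lambda_+,y^\varphi\rangle=\langle\tilde\lambda,\varphi^--\varphi_+\rangle+\langle\lambda_+,\varphi^--\tilde\varphi\rangle$$

is a sum of nonnegative terms. Expanding the objective and using (2.2), we find

$$\begin{aligned}j(\tilde q)-j(q_+)={}&\tfrac12\|y^u\|^2+\tfrac\alpha2\|\tilde q-q_+\|_Q^2-\tfrac12\langle A''(\mathbf u)[\mathbf y,\mathbf y],\mathbf z\rangle\\&-\langle\tilde\lambda,z_+^\varphi\rangle-\langle\mu_+,\varphi^--\tilde\varphi\rangle.\end{aligned}\tag{2.4}$$

The fourth term is nonnegative. By (2.1) and (2.3), the third and fifth terms are bounded below by a fixed multiple of $-\beta\|\tilde q-q_+\|_Q^2$. □

## 3. An Annulus under Torsion

**Definition 3.1.** A *profile* is a Lipschitz function $\lambda_*$ on $[1,5]$ that vanishes on $[2,3]$, is positive elsewhere, is $C^1$ on $[1,2)$, and satisfies $\lambda_*'(r)/\lambda_*(r)\to-\infty$ as $r\uparrow2$. We set

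$$\Lambda(s)=\int_{2-s}^2\lambda_*(r)\,dr,\qquad I_*=(2,3).$$

Fix a profile. Since $\Lambda'(s)^2=2\int_0^s\Lambda'\Lambda''\le2\operatorname{Lip}(\lambda_*)\Lambda(s)$, the function $\sqrt\Lambda$ is Lipschitz.

The construction uses a small load $\sigma>0$. Constants $c_0,C_0$ are independent of $\sigma$, whereas $c,C$ may depend on it. We write $X\asymp Y$ for $cY\le X\le CY$.

### 3.1. Symmetric Fields

We call a field *symmetric* if it is invariant under rotations about the origin. Uniquely solvable problems with symmetric data have symmetric solutions, and symmetric $H^1$-functions embed into $C^0$.

Let $n_r,n_\theta$ be the polar unit vectors. The strain components of a symmetric displacement $u_rn_r+u_\theta n_\theta$ are $u_r'$, $u_r/r$ and $\frac r2(u_\theta/r)'$. Thus radial and tangential fields are pointwise orthogonal with respect to $a$, and the shear strain of a tangential field in $V_u$ can be prescribed freely.

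For $j=0,1$, we write $O_j(M)$ for a functional

$$\mathbf v\mapsto\int_\Omega S:e(v^u)+S_0v^\varphi$$

whose symmetric densities have $C^j$-norm at most $CM$. By integration in $r$, a continuous symmetric body force bounded by $M$ is $O_0(M)$. The nonlinear part of $A$ has densities that are polynomials in $(e(u),\varphi)$. Its Taylor remainders can therefore be estimated in this notation by means of $\|\cdot\|_j$.

Let $\varphi$ and $S$ be symmetric, with $\varphi$ bounded in $C^j$. If $u\in V_u$ solves $\int g(\varphi)a(u,v)=\int S:e(v)$ for all $v\in V_u$, then

$$\|u\|_{C^{j+1}}\le C_0\|S\|_{C^j}.\tag{3.1}$$

Indeed, $\tilde S=g(\varphi)\mathbb Ce(u)-S$ satisfies $\tilde S_{r\theta}=0$ and $(r\tilde S_{rr})'=\tilde S_{\theta\theta}$. Together with the energy estimate, these relations give (3.1).

### 3.2. The Optimal State

Choose $\psi_*\in C^\infty([1,5])$, positive in $I_*$ and zero elsewhere. We require that, for small $x>0$, the function $x\mapsto\psi_*''(3-x)$ is positive, nondecreasing and at most $\Lambda(x^2)$. A sum of smooth steps at the points $x=2^{-i}$, with sufficiently small heights, provides such a function. For small $x$ we then have

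$$\psi_*(3-x)+|\psi_*'(3-x)|\le2x\,\psi_*''(3-x)\le2x\,\Lambda(x^2).\tag{3.2}$$

The symmetric controls have the orthonormal basis $q_T=|\Gamma|^{-1/2}n_\theta$ and $q_P=|\Gamma|^{-1/2}n_r$. The divergence-free stress

$$\Sigma=25|\Gamma|^{-1/2}r^{-2}(n_r\otimes n_\theta+n_\theta\otimes n_r)$$

satisfies $(q_T,v)_Q=\int\Sigma:e(v)$ on $V_u$. Put $\bar\lambda=\sigma\lambda_*$ and $\psi=\sigma^2\psi_*$. For small $\sigma$, the contraction principle gives a symmetric solution of

$$(-\varepsilon\Delta+\varepsilon^{-1})(1-\bar\varphi)=\bar\lambda-\eta\psi+\frac{\sigma^2|\Sigma|^2g'(\bar\varphi)}{2c_1g(\bar\varphi)^2},\qquad\partial_n\bar\varphi=0,$$

with $\|1-\bar\varphi\|_{C^2}\le C_0\sigma$. We define $\varphi^-=\bar\varphi+\psi$. The right-hand side above equals $\sigma\lambda_*$ up to $C_0\sigma^2$, so the strong maximum principle gives $0<\varphi^-<1$ for small $\sigma$.

From now on, $g$ and $g'$ without an argument are evaluated at $\bar\varphi$. Let $T,P\in V_u$ solve

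$$\int_\Omega g\,a(T,v)=(q_T,v)_Q,\qquad\int_\Omega g\,a(P,v)=(q_P,v)_Q\qquad\forall v\in V_u .$$

Then $P$ is radial, and $T$ is tangential with $e(T)=\Sigma/(c_1g)$. With $\bar q=\sigma q_T$ and $\bar u=\sigma T$, the point $(\bar q,\bar{\mathbf u},\bar\lambda)$ is feasible for (NLP$^{\rm VI}$) and strictly complementary with band $I_*$.

Define $\mathbf P=(P,0)$ and

$$\ell=g'a(\bar u,T),\qquad\rho=\tfrac12g'a(P,P),\qquad\chi=\rho/\ell .$$

Since $a(\bar u,P)=0$,

$$A'(\bar{\mathbf u})\mathbf P=Bq_P,\qquad A''(\bar{\mathbf u})[\mathbf P,\mathbf P]=2\rho.\tag{3.3}$$

As $\sigma\to0$, estimate (3.1) shows that $P$ converges in $C^2$ to a nonzero multiple of $(r-1/r)n_r$. Hence $\sigma\chi$ converges in $C^1$ to a positive multiple of $(c_1+2c_2)r^4+c_1$. For small $\sigma$, therefore, $\ell$ and $\rho$ are positive and *$\chi$ is strictly increasing*.

To eliminate displacements, we lift a symmetric $\phi\in V_\varphi$ to $\mathcal E\phi=(u_\phi,\phi)\in V$, where $u_\phi$ is tangential with $e(u_\phi)=-(g'/g)\phi\,e(\bar u)$. A direct calculation gives

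$$A'(\bar{\mathbf u})\mathcal E\phi=L\phi,\qquad\langle Bq_T,\mathcal E\phi\rangle=-\int_\Omega\ell\phi.\tag{3.4}$$

Here $L=-\varepsilon\Delta+c_L$ carries natural boundary conditions, and

$$c_L=\varepsilon^{-1}+\eta-\big(g'^2/g-g''/2\big)a(\bar u,\bar u)$$

is positive for small $\sigma$. Testing a symmetric equation with $\mathcal E\phi$ turns $A'(\bar{\mathbf u})\mathbf y$ into $Ly^\varphi$. It turns $O_j(M)$ into a function of $C^j$-norm at most $CM$.

### 3.3. The Target and the Adjoint

Fix a smooth function $\nu_1$ that equals $1$ on $[1,4]$ and vanishes near $5$, and a nonzero function $0\le\nu_2\in C_c^\infty(4,5)$. Let $\nu=\sigma\nu_1-K\nu_2$, with $K$ to be chosen. Let $Z\in V_u$ be tangential with $e(Z)=\nu e(\bar u)$, and set

$$u_d=\bar u+\sigma\operatorname{div}(\nu\Sigma),\qquad w=g'a(\bar u,Z)=\sigma\nu\ell .$$

Then $u_d$ is tangential and $(\bar u-u_d,v)=\int g\,a(Z,v)$ on $V_u$. In particular, $(\bar u-u_d,u_\phi)=-\int w\phi$. Note that $w>0$ on $[1,4]$.

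For an interval $I=(\xi_2,\xi_3)$ near $I_*$, let $\zeta_I\in V_\varphi$ solve $L\zeta_I=w$ in $I$ and vanish outside $I$. It is positive in $I$. We define

$$\mathbf z_I=(Z,0)-\mathcal E\zeta_I\in V_I,\qquad M_f(I)=\int_\Omega f\zeta_I .$$

By (3.4),

$$\begin{gathered}A'(\bar{\mathbf u})\mathbf z_I=\bar u-u_d-(L\zeta_I-w),\\ (q_T,z_I^u)_Q=(q_T,Z)_Q+M_\ell(I),\qquad(q_P,z_I^u)_Q=0.\end{gathered}\tag{3.5}$$

The function $\zeta_I$ does not depend on $K$, while $(q_T,Z)_Q=\sigma\int\nu g\,a(T,T)$. We can thus choose $K$, with $|K|\le C_0$, so that

$$(q_T,Z)_Q+M_\ell(I_*)=-\alpha\sigma.\tag{3.6}$$

This completes the data. Both $\varphi^-$ and $u_d$ are $C^2$ on $\overline\Omega$, and they are $C^\infty$ if the profile is.

**Proposition 3.2.** *For small $\sigma$, the point $(\bar q,\bar{\mathbf u},\bar\lambda)$ is the unique global minimizer of (NLP$^{\rm VI}$), and every feasible point satisfies*

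$$J(q,\mathbf u)\ge J(\bar q,\bar{\mathbf u})+\tfrac\alpha4\|q-\bar q\|_Q^2 .$$

*Its unique multipliers are $\bar{\mathbf z}=\mathbf z_{I_*}$ and $\bar\mu=L\zeta_{I_*}-w$. Assumption 2.1 holds at this point.*

*Proof.* The optimality system follows from (3.5) and (3.6). The measure $\bar\mu$ consists of the density $-w$ outside the band and of negative measures on its two edges. On $[4,5]$ we have $|w|\le C_0\sigma^2$ and $\bar\lambda\ge c_0\sigma$. Hence

$$\bar z^\varphi\le0,\qquad\bar\mu\le C_0\sigma\bar\lambda,\qquad\|\bar{\mathbf z}\|_0+\|\bar{\mathbf u}-(0,1)\|_0\le C_0\sigma.\tag{3.7}$$

Lemma 2.3 gives (H1) and (H3). Since $\mathbf d=0$ is feasible, (2.1) and (2.3) give (H2).

Now let $(q,\mathbf u,\lambda)$ be feasible for (NLP$^{\rm VI}$). Inserting $\max(\varphi,0)$ into the variational inequality shows $\varphi\ge0$. Thus $\mathbf y=\mathbf u-\bar{\mathbf u}$ satisfies $|y^\varphi|\le1$. We subtract the state equations and test the two components separately, obtaining

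$$\|y^u\|_{H^1}\le C_0\big(\|q-\bar q\|_Q+\sigma\|y^\varphi\|\big),$$

$$\|y^\varphi\|_{H^1}^2+\langle\bar\lambda,\varphi^--\varphi\rangle\le C_0\big(\|y^u\|_{H^1}^2+\sigma\|y^u\|_{H^1}\|y^\varphi\|\big).$$

The second estimate uses

$$\varphi a(u,u)-\bar\varphi a(\bar u,\bar u)=y^\varphi a(\bar u,\bar u)+2\varphi a(\bar u,y^u)+\varphi a(y^u,y^u).$$

For small $\sigma$, it follows that $\|\mathbf y\|_V^2+\langle\bar\lambda,\varphi^--\varphi\rangle\le C_0\|q-\bar q\|_Q^2$.

The difference $J(q,\mathbf u)-J(\bar q,\bar{\mathbf u})$ has an expansion of the form (2.4), with the third term replaced by

$$-\langle A(\mathbf u)-A(\bar{\mathbf u})-A'(\bar{\mathbf u})\mathbf y,\bar{\mathbf z}\rangle .$$

As $|y^\varphi|\le1$, this term is at most $C_0\sigma\|\mathbf y\|_V^2$ in modulus. The claim now follows from (3.7). □

### 3.4. Moving the Band

For $i=2,3$, let $h_i$ solve $Lh_i=0$ in $I_*$, with value $1$ at $r=i$ and value $0$ at the other endpoint. Put $m_i(f)=\int_2^3fh_i\,r\,dr$. If $LU=f$ in $I_*$ and $U(2)=U(3)=0$, Green's formula gives

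$$m_2(f)=2\varepsilon U'(2),\qquad m_3(f)=-3\varepsilon U'(3).\tag{3.8}$$

The numbers $\chi_i=m_i(\rho)/m_i(\ell)$ are weighted means of $\chi$. The ratio $h_3/h_2$ of the weights is strictly increasing, since the Wronskian does not vanish. Consequently,

$$\chi(2)<\chi_2<\chi_3<\chi(3).\tag{3.9}$$

**Lemma 3.3.** *Near $I_*$, the map $(\xi_2,\xi_3)\mapsto\mathbf z_I$ is continuous in $V$ and Lipschitz in $\|\cdot\|_0$. The function $M_\ell$ is $C^1$, with $\partial_{\xi_2}M_\ell<0<\partial_{\xi_3}M_\ell$. Its level set through $I_*$ is a $C^1$ curve $I(s)=(2-s,\xi_3(s))$, along which*

$$\frac{d}{ds}M_\rho(I(s))\le-c\qquad\text{for small }|s| .$$

*Proof.* On $I$, the function $\zeta_I$ is a fixed particular solution plus a combination of two fixed solutions of $Lh=0$. The coefficients are $C^1$ in the endpoints, which gives the continuity and differentiability claims.

Let $k_i>0$ be the modulus of the one-sided derivative of $\zeta_{I_*}$ at $r=i$. Differentiating the boundary conditions at $I_*$ yields $\partial_{\xi_2}\zeta_I=-k_2h_2$ and $\partial_{\xi_3}\zeta_I=k_3h_3$. Therefore,

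$$\partial_{\xi_2}M_f(I_*)=-2\pi k_2m_2(f),\qquad\partial_{\xi_3}M_f(I_*)=2\pi k_3m_3(f).$$

The implicit function theorem provides $I(s)$. At $s=0$, the derivative of $M_\rho(I(s))$ is $2\pi k_2m_2(\ell)(\chi_2-\chi_3)$, which is negative by (3.9). □

## 4. One Step of the SQP Method

We choose three small parameters in order: first $\sigma$, then $\delta$, and finally $s_*$. Constants $c,C$ do not depend on $\delta$, $s_*$ or the iterate. The symbol $o(1)$ denotes a quantity that tends to zero uniformly as $s_*\to0$.

We say that a symmetric iterate *has type $(s,t)$* if

$$\begin{gathered}0<s\le s_*,\qquad0<|t|\le\delta^2\sqrt{\Lambda(s)},\\ \|\mathbf u-\bar{\mathbf u}-t\mathbf P\|_1\le\delta|t|,\qquad\|\mathbf z-\mathbf z_{I(s)}\|_0\le\delta\sqrt{\Lambda(s)}.\end{gathered}\tag{4.1}$$

Throughout this section, the current iterate has type $(s,t)$. By (3.7), it meets the smallness conditions of Lemma 2.3.

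### 4.1. The Linearized Variational Inequality

**Lemma 4.1.** *Let $q_+=\bar q+\tau q_T+t_+q_P$ with $|\tau|,|t_+|\le|t|$, and let $(q_+,\mathbf u_+,\lambda_+)$ be the corresponding feasible point of (QP$^{\rm VI}$). Then $\varphi_+\in W^{2,\infty}$, and $\mathbf y=\mathbf u_+-\bar{\mathbf u}-t_+\mathbf P$ satisfies $\|\mathbf y\|_1\le C(|\tau|+t^2)$ and*

$$A'(\bar{\mathbf u})\mathbf y+\lambda_+-\bar\lambda=\tau Bq_T+t^2\rho+O_1\big(\delta t^2+|t||t_+|+|t||\tau|\big).\tag{4.2}$$

*Proof.* Subtracting the state equations and using (3.3), we get

$$\begin{aligned}A'(\mathbf u)\mathbf y+\lambda_+-\bar\lambda={}&\tau Bq_T+\big(A(\bar{\mathbf u})-A(\mathbf u)-A'(\mathbf u)(\bar{\mathbf u}-\mathbf u)\big)\\&-t_+\big(A'(\mathbf u)-A'(\bar{\mathbf u})\big)\mathbf P\\={}&\tau Bq_T+t^2\rho+O_1(\delta t^2+|t||t_+|).\end{aligned}$$

Let $M=|\tau|+t^2$. Since $\langle\lambda_+-\bar\lambda,y^\varphi\rangle\ge0$, coercivity gives $\|\mathbf y\|_V\le CM$. Symmetry and (3.1) then give $\|\mathbf y\|_0\le CM$. With $y=y^\varphi$, the phase-field equation now reads

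$$-\varepsilon\Delta y+\lambda_+-\bar\lambda=h,\qquad\|h\|_\infty\le CM .$$

We use a standard consequence of the Lewy–Stampacchia inequality [11]: a scalar Neumann obstacle problem with bounded right-hand side, and with a $C^2$ obstacle of zero normal derivative, has a bounded multiplier. As $y$ is symmetric, it follows that $y\in W^{2,\infty}$ and $y'(1)=y'(5)=0$.

Where $y>0$ we have $\bar\lambda=0$, so $(ry')'\ge-CM$. Where $y<0$ we have $\lambda_+=0$, so $(ry')'\le CM$. Start at a point where $yy'\ne0$, and move in the direction of increasing $|y|$ until $y'$ vanishes. This happens at the latest at the boundary, and $y$ keeps its sign on the way. Integrating the appropriate inequality bounds $|y'|$ at the starting point by $CM$. By continuity, $\|y\|_{C^1}\le CM$.

Now (3.1) gives $\|\mathbf y\|_1\le CM$. Replacing $A'(\mathbf u)$ by $A'(\bar{\mathbf u})$ costs $O_1(|t|M)$, which proves (4.2). □

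By (3.9), we can fix numbers $\vartheta_0,\vartheta_1$ with

$$\chi_2<\vartheta_0<\chi_3<\vartheta_1<\chi(3).$$

We look for the next control in the form $q_+=\bar q+\vartheta t^2q_T+t_+q_P$, where

$$(\vartheta,t_+)\in R=[\vartheta_0,\vartheta_1]\times[-\delta|t|,\delta|t|].$$

**Lemma 4.2.** *For $(\vartheta,t_+)\in R$, the corresponding feasible point is strictly complementary with a band $I_+=(2-s_+,\xi_3)$, whose endpoints are continuous on $R$. We have $\lambda_+\ge\bar\lambda$ on $[4,5]$ and*

$$s_+>0,\qquad\Lambda(s_+)\asymp t^2,\qquad\xi_3=3+o(1).$$

*Moreover, $M_\ell(I_+)-M_\ell(I_*)$ is at most $-c|t|$ for $\vartheta=\vartheta_0$, and at least $c|t|$ for $\vartheta=\vartheta_1$.*

*Proof.* Let $v=\varphi^--\varphi_+\ge0$ and $\tilde v=v-\psi$. By Lemma 4.1 and (3.4), we have $\|\tilde v\|_{C^1}\le Ct^2$ and

$$Lv=F+\lambda_+,\qquad F=L\psi-\bar\lambda+f,\qquad\|f-t^2\ell(\vartheta-\chi)\|_{C^1}\le C\delta t^2.\tag{4.3}$$

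Let $U$ be associated with $f$ as in (3.8). The choice of $\vartheta_0$ gives $f\ge ct^2$ on $[1,2]$ and $U'(2)\ge ct^2$. Also, $\|U\|_{C^2}\le Ct^2$. Using the choice of $\vartheta_1$ and (3.2), we find a fixed small $b>0$ such that

$$U>0\ \text{ on }(2,2+b],\qquad f<0\ \text{ and }\ F<0\ \text{ on }[3-b,5].$$

*Step 1: the band.* On $I_*$ we have $L(v-\psi-U)=\lambda_+\ge0$, so $v\ge\psi+U$ by comparison. Hence $v>0$ on $(2,3-b]$. Also $v(2)>0$, since otherwise $v'(2)=0<U'(2)$.

Let $I_+$ be the component of $\{v>0\}$ containing $[2,3-b]$, with endpoints $\xi_2=2-s_+$ and $\xi_3$. The derivative $v'$ vanishes at the endpoints of every component. Integration of (4.3) gives

$$\int_{\xi_2}^2\bar\lambda\,r\,dr=2\varepsilon v'(2)+\int_{\xi_2}^2(f-c_Lv)\,r\,dr.\tag{4.4}$$

Thus $\Lambda(s_+)\le Ct^2$ and $s_+=o(1)$. The same integration to the right of $3$, together with $v\ge\psi-Ct^2$, shows $\xi_3=3+o(1)$. In particular, $v(2)\le Ct^2s_+=o(1)t^2$.

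The function $v-\psi-U$ is nonnegative and solves the homogeneous equation on $(2,3-b)$. By comparison, its derivative at $2$ is at least $-Cv(2)$. Hence $v'(2)\ge ct^2$, and (4.4) yields $\Lambda(s_+)\ge ct^2$.

*Step 2: strict complementarity.* On $[1,2]$ we have $|f'|\le Cf$. By Definition 3.1, the quotient $f/\bar\lambda$ is strictly increasing in a fixed left neighborhood of $2$. On the rest of $[1,2)$ it is less than $1$. So $F$ changes sign exactly once in $[1,2]$, from negative to positive, at a point $r_0$. If $\xi_2\ge r_0$, Hopf's lemma would give $v'(\xi_2)>0$. Therefore $\xi_2<r_0$, and $F<0$ outside $I_+$.

On any component of $\{v>0\}$ we have $\int Fr\,dr=\int c_Lvr\,dr>0$, so $I_+$ is the only component. Outside it, $\lambda_+=-F>0$. On $[4,5]$, this gives $\lambda_+=\bar\lambda-f\ge\bar\lambda$.

By (2.3) and the state equation, $v\in C^0$ and $\lambda_+\in V_\varphi^*$ depend continuously on $(\vartheta,t_+)$. Suppose that the bands of a convergent parameter sequence tend to an interval. Then the limiting $\lambda_+$ vanishes inside that interval and the limiting $v$ vanishes outside it. The interval is thus the limiting band, which proves continuity of the endpoints.

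*Step 3: the sides of $R$.* Since $\sqrt\Lambda$ is Lipschitz, $s_+\ge c|t|$.

For $\vartheta=\vartheta_1$, (3.8) gives $U'(3)<0$, and hence $v(3)>0$ as in Step 1. Thus $\xi_3>3$, and Lemma 3.3 gives $M_\ell(I_+)-M_\ell(I_*)\ge cs_+$.

For $\vartheta=\vartheta_0$, we have $m_3(f)\le-ct^2$. Put $\xi=\min(\xi_3,3)$. Since $L\tilde v=f$ on $(2,\xi)$ and $\xi=3+o(1)$,

$$-ct^2\ge\int_2^\xi fh_3\,r\,dr=\varepsilon\big[r(\tilde vh_3'-\tilde v'h_3)\big]_2^\xi .$$

The function $\tilde v$ vanishes at $\max(\xi_3,3)$, so $\tilde v(\xi)=o(1)t^2$. We also know that $\tilde v(2)=o(1)t^2$ and $h_3(2)=0$. It follows that $\tilde v'(\xi)\ge ct^2$.

If $\xi_3\ge3$, then $rv'$ would increase to zero on $[3,\xi_3]$, giving $\tilde v'(3)\le0$. Hence $\xi_3=3-x$ with $0<x=o(1)$. By (3.2),

$$c\Lambda(s_+)\le\tilde v'(\xi_3)=|\psi'(3-x)|\le Cx\Lambda(x^2).$$

Thus $x\ge\sqrt{s_+}$, and Lemma 3.3 gives $M_\ell(I_+)-M_\ell(I_*)\le Cs_+-c\sqrt{s_+}\le-cs_+$. □

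### 4.2. Solution of the Subproblem

For $(\vartheta,t_+)\in R$, let $(\mathbf z_+,\mu_+)$ be the unique solution of (2.2a) and (2.2b). It is symmetric, so (2.2c) is equivalent to the vanishing of the two numbers

$$G_T=(\alpha q_++B^*\mathbf z_+,q_T)_Q,\qquad G_P=(\alpha q_++B^*\mathbf z_+,q_P)_Q .$$

Both are continuous on $R$, because $\mathbf z_+$ solves a coercive problem on $V_{I_+}$ whose data and endpoints vary continuously. We abbreviate

$$N(\mathbf v)=-2\int_\Omega\rho v^\varphi,\qquad\Theta=\|\mathbf z_+-\mathbf z\|_0,\qquad H=|t_+|+t^2+|t|\Theta .$$

Note that $N(\mathbf z_I)=2M_\rho(I)>0$.

**Lemma 4.3.** *On $R$ we have $\Theta=o(1)$, $z_+^\varphi\le0$ and $\mu_+\le C_0\sigma\lambda_+$. Furthermore,*

$$\|\mathbf z_+-\mathbf z_{I_+}\|_V+\|\mathbf z_+-\mathbf z_{I_+}\|_0\le CH,\tag{4.5}$$

$$G_T=M_\ell(I_+)-M_\ell(I_*)+O(H),\tag{4.6}$$

$$G_P=\big(\alpha+\|P\|^2+N(\mathbf z)\big)t_++tN(\mathbf z_+-\mathbf z)+O(t^2+\delta|t|\Theta).\tag{4.7}$$

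*Proof.* Coercivity and (3.1) give $\|\mathbf z_+\|_0\le C$, so $H\le C|t|$. In the norm $\|\cdot\|_0$, Lemma 4.1 and (4.1) give

$$\mathbf u_+-\bar{\mathbf u}=t_+\mathbf P+O(t^2),\qquad\mathbf d^{\mathbf u}=(t_+-t)\mathbf P+O(\delta|t|).$$

By Taylor expansion, (2.2a) becomes

$$A'(\mathbf u_+)\mathbf z_+-A''(\mathbf u)[\mathbf d^{\mathbf u},\mathbf z_+-\mathbf z]=u_+-u_d-\mu_++O_0(t^2),\tag{4.8}$$

and consequently

$$A'(\bar{\mathbf u})\mathbf z_+=\bar u-u_d-\mu_++O_0(H).\tag{4.9}$$

Subtract (3.5) with $I=I_+$ and test on $V_{I_+}$. Coercivity and (3.1) give (4.5). Lemmas 3.3 and 4.2 then show $\Theta=o(1)$. Formula (4.6) follows from (4.5), (3.5) and (3.6).

Next, test (4.8) with $\mathbf P$. Using (3.3) and $(\bar u-u_d,P)=0$, we obtain

$$(q_P,z_+^u)_Q-t_+N(\mathbf z_+)+(t_+-t)N(\mathbf z_+-\mathbf z)=t_+\|P\|^2+O(t^2+\delta|t|\Theta).$$

Rearranging gives (4.7).

Finally, testing (4.9) with $\mathcal E\phi$ gives $Lz_+^\varphi+\mu_+=-\tilde w$, where $\|\tilde w-w\|_{C^0}=o(1)$. Since $\tilde w>0$ on $[1,4]$, the maximum principle shows $z_+^\varphi<0$ in $I_+$. Thus $\mu_+$ consists of the density $-\tilde w$ outside $I_+$ and of nonpositive measures on the edges. On $[4,5]$ we have $|\tilde w|\le C_0\sigma^2$ and $\lambda_+\ge c_0\sigma$, which proves $\mu_+\le C_0\sigma\lambda_+$. □

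**Proposition 4.4.** *At an iterate of type $(s,t)$, condition (H3) holds with $c=\alpha/4$. The unique global minimizer of (QP$^{\rm VI}$) corresponds to a point $(\vartheta,t_+)\in R$, is strictly complementary and satisfies (2.2). The new iterate has type $(s_+,t_+)$, where $s_+<s$ and*

$$\Lambda(s_+)\asymp t^2,\qquad|t_+|\asymp(s-s_+)|t|,\qquad t^2\le C\delta^2|t_+|.\tag{4.10}$$

*Proof.* Since $\Theta=o(1)$, we have $H\le C\delta|t|$ on $R$. By (4.6) and Lemma 4.2, $G_T$ is negative for $\vartheta=\vartheta_0$ and positive for $\vartheta=\vartheta_1$. By (4.7), $G_P$ has the sign of $t_+$ for $t_+=\pm\delta|t|$. The Poincaré–Miranda theorem gives a point of $R$ where $G_T=G_P=0$.

At this point (2.2) holds, and Lemmas 4.3 and 2.3 give (H3). In particular, the point is the unique minimizer among all controls in $Q$, symmetric or not.

By Lemma 4.2 and (4.1), $\Lambda(s_+)\le Ct^2\le C\delta^4\Lambda(s)$. As $\sqrt\Lambda$ is Lipschitz,

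$$s-s_+\ge c\sqrt{\Lambda(s)}\ge c\delta^{-2}|t|.\tag{4.11}$$

The equation $G_T=0$ and Lemma 3.3 show that the right endpoints of $I_+$ and $I(s_+)$ differ by at most $CH$. With (4.5), this gives

$$\|\mathbf z_+-\mathbf z_{I(s_+)}\|_0\le CH.\tag{4.12}$$

By (4.1), (4.11) and (4.12), the difference $\mathbf z_+-\mathbf z$ equals $\mathbf z_{I(s_+)}-\mathbf z_{I(s)}$ up to an error of at most $C\delta(s-s_+)$ in $\|\cdot\|_0$. Lemma 3.3 therefore implies

$$\Theta\le C(s-s_+),\qquad N(\mathbf z_+-\mathbf z)\asymp s-s_+ .$$

The remainder in (4.7) is at most $C\delta|t|(s-s_+)$. Hence $G_P=0$ gives the second relation in (4.10), and (4.11) gives the third.

It remains to check (4.1) for the new iterate. We have

$$|t_+|+H\le Cs_*|t|\le Cs_*\sqrt{\Lambda(s_+)} .$$

For small $s_*$, this and (4.12) give the conditions on $t_+$ and $\mathbf z_+$. By Lemma 4.1 and (4.10),

$$\|\mathbf u_+-\bar{\mathbf u}-t_+\mathbf P\|_1\le Ct^2\le C\delta^2|t_+|\le\delta|t_+| .\qquad\square$$

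## 5. Convergence Rates

### 5.1. The Error Recursion

Choose $s_0,t_0$ as in the first line of (4.1), and put

$$(q^0,\mathbf u^0,\lambda^0,\mathbf z^0)=(\bar q+t_0q_P,\ \bar{\mathbf u}+t_0\mathbf P,\ \bar\lambda,\ \mathbf z_{I(s_0)}).$$

Proposition 4.4 produces iterates of types $(s_k,t_k)$. For $k\ge1$, their controls are

$$q^k=\bar q+\tau_kq_T+t_kq_P,\qquad|\tau_k|\le Ct_{k-1}^2\le|t_k|.\tag{5.1}$$

We still have to verify (H2). It needs a separate argument, because the subproblem moves the state even when $d^q=0$.

**Lemma 5.1.** *For $k\ge1$, the $k$-th iterate is infeasible for (NLP$^{\rm VI}$), and (H2) holds with a constant independent of $k$.*

*Proof.* Let $M=t_{k-1}^2$, so that $t_k^2=o(1)M$. Let $\mathbf d_0$ and $\hat\lambda$ be the state step and the multiplier of the $k$-th subproblem for $d^q=0$. Apply Lemma 4.1 with the control $q^k$ at the iterates $k$ and $k-1$, and subtract. This gives $\|\mathbf d_0\|_1\le CM$ and

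$$A'(\bar{\mathbf u})\mathbf d_0+\hat\lambda-\lambda^k=-M\rho+O_1(\delta M).\tag{5.2}$$

Put $\phi=d_0^\varphi$. Both multipliers vanish on $[9/4,11/4]$, where (5.2) gives $L\phi=-M\rho+O(\delta M)$. Testing with a fixed bump function yields $\|\phi\|\ge cM$. In particular, $\mathbf d_0\ne0$, so the iterate is infeasible.

The displacement part of (5.2) gives $\|\mathbf d_0-\mathcal E\phi\|_V\le C\delta M$. By (2.3), every feasible step can therefore be written as

$$\mathbf d^{\mathbf u}=\mathcal E\phi+\mathbf v,\qquad\|\mathbf v\|_V\le C_0\|d^q\|_Q+C\delta\|\phi\| .$$

On $[4,5]$ we have $\varphi^k=\varphi^-$ and $\lambda^k\ge c$. Testing (5.2) with $\mathbf d_0$, as in the proof of (2.3), gives $\int_{\{r>4\}}|\phi|\le CM^2$. Hence

$$\int_{\{r>4\}}\phi^2\le CM^3=o(1)\|\phi\|^2 .$$

On $[1,4]$ we have $|\bar z^\varphi|\le C_0\sigma^3$ and $|e(\bar z^u)-\sigma e(\bar u)|\le C_0\sigma^4$. Let $\mathcal Q=-\langle A''(\bar{\mathbf u})[\cdot,\cdot],\bar{\mathbf z}\rangle$. By (2.1),

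$$\mathcal Q(\mathcal E\phi,\mathcal E\phi)\ge\sigma\int_\Omega\Big(\frac{2g'^2}{g}-g''\Big)a(\bar u,\bar u)\phi^2-\big(C_0\sigma^5+o(1)\big)\|\phi\|^2\ge c_0\sigma^3\|\phi\|^2 .$$

Here we used that $2g'^2/g-g''$ tends to $8(1-\kappa)^2-2(1-\kappa)\ge1$ as $\sigma\to0$. Similarly,

$$|\mathcal Q(\mathcal E\phi,\mathbf v)|\le C_0\sigma^2\|\phi\|\|\mathbf v\|_V,\qquad|\mathcal Q(\mathbf v,\mathbf v)|\le C_0\sigma\|\mathbf v\|_V^2 .$$

For small $\sigma$ and then small $\delta$, Young's inequality gives

$$\alpha\|d^q\|_Q^2+\mathcal Q(\mathbf d^{\mathbf u},\mathbf d^{\mathbf u})\ge\tfrac\alpha2\|d^q\|_Q^2+c\|\phi\|^2\ge c\|\mathbf d\|_{Q\times V}^2 .$$

The last inequality uses $\|\mathbf d_0\|_V\le CM\le C\|\phi\|$. Replacing $(\bar{\mathbf u},\bar{\mathbf z})$ by $(\mathbf u^k,\mathbf z^k)$ in $\mathcal Q$ changes the left-hand side by $o(1)\|\mathbf d^{\mathbf u}\|_V^2$. □

**Theorem 5.2.** *Let the annulus and the parameters be as in Section 2.1, and let $\lambda_*$ be a profile. There are data $\varphi^-,u_d$ of class $C^2(\overline\Omega)$ with $0<\varphi^-<1$, both smooth if $\lambda_*$ is smooth, for which the following statements hold.*

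1. *Problem (NLP$^{\rm VI}$) has a unique global minimizer. It is strictly complementary, has unique multipliers in the sense of (2.2), and satisfies global quadratic growth.*

2. *From a suitable symmetric starting point, Algorithm 2.2 with globally solved subproblems generates an infinite sequence that converges to $(\bar q,\bar{\mathbf u},\bar\lambda,\bar{\mathbf z})$ in $Q\times V\times V_\varphi^*\times V$. Assumption 2.1 holds at all iterates and at the limit, with one constant. Every subproblem has a unique global minimizer, which is strictly complementary and has unique multipliers.*

3. *There is a strictly decreasing null sequence $(s_k)$ such that $E_k=\|q^k-\bar q\|_Q$ satisfies*

$$\|\mathbf u^k-\bar{\mathbf u}\|_V\asymp E_k,\qquad\|\mathbf z^k-\bar{\mathbf z}\|\asymp s_k,$$

$$\Lambda(s_{k+1})\asymp E_k^2,\qquad E_{k+1}\asymp(s_k-s_{k+1})E_k,\tag{5.3}$$

*with constants independent of $k$.*

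*Proof.* The first statement is Proposition 3.2. For the others, take the sequence constructed above and discard its initial element. By Lemma 5.1, the algorithm never stops. The claims about the subproblems follow from Lemma 2.3, Proposition 4.4 and Lemma 5.1.

Since $|t_{k+1}|\le\delta|t_k|$, we have $t_k\to0$, and (4.10) gives $s_k\to0$. By (5.1) and (4.1), both $E_k$ and $\|\mathbf u^k-\bar{\mathbf u}\|_V$ are comparable to $|t_k|$. Thus (5.3) follows from (4.10).

The bands converge to $I_*$, so $\mathbf z^k\to\bar{\mathbf z}$ in $V$ by (4.5) and Lemma 3.3. Convergence of $\lambda^k$ follows from (4.2).

Finally, (4.1) and Lemma 3.3 give $\|\mathbf z^k-\bar{\mathbf z}\|\le Cs_k$ and

$$C\|\mathbf z^k-\bar{\mathbf z}\|\ge|N(\mathbf z^k-\bar{\mathbf z})|\ge cs_k-C\delta\sqrt{\Lambda(s_k)}\ge\tfrac c2s_k .\qquad\square$$

Every iterate can serve as a new starting point, so this behavior occurs in every neighborhood of the solution. By (5.3), $E_{k+1}/E_k\to0$ for all these sequences.

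### 5.2. Exact Orders and Arbitrarily Slow Convergence

**Corollary 5.3.** *Let $\lambda_*(r)=\operatorname{dist}(r,[2,3])^n$ with real $n\ge1$. The sequence of Theorem 5.2 satisfies*

$$E_{k+1}\asymp E_k^{\,p},\qquad\|\mathbf z^{k+1}-\bar{\mathbf z}\|\asymp\|\mathbf z^k-\bar{\mathbf z}\|^p,\qquad p=\frac12\Big(1+\sqrt{1+\frac8{n+1}}\Big).$$

*In particular, every $p\in(1,(1+\sqrt5)/2]$ occurs as an exact Q-order.*

*Proof.* By (5.3), $s_{k+1}\asymp E_k^{2/(n+1)}$. Hence $s_{k+1}/s_k\to0$ and $E_{k+1}\asymp E_kE_{k-1}^{2/(n+1)}$. Put $x_k=-\log E_k$. Since $p(p-1)=2/(n+1)$,

$$x_{k+1}-px_k=(1-p)(x_k-px_{k-1})+O(1).$$

As $|1-p|<1$, the sequence $x_{k+1}-px_k$ is bounded. This proves the claim for $E_k$, and hence for $s_k$. □

**Corollary 5.4.** *For every sequence $\omega_k\to0$ of positive numbers, there is a $C^\infty$ profile for which the sequence of Theorem 5.2 satisfies*

$$\|\mathbf z^k-\bar{\mathbf z}\|\ge\omega_k,\qquad E_{k+1}\ge\frac{E_k}{|\log E_k|^2},\qquad E_k\ge k^{-2k}$$

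*for all sufficiently large $k$.*

*Proof.* After passing to a majorant, we may assume that $(\omega_k)$ is strictly decreasing. For $y\ge0$, define

$$D(y)=\sum_{i\ge1}\big(\sqrt{\omega_i}-\sqrt{\omega_{i+1}}\big)\Big(1+\frac y{i^2}\Big)^{-1/2}.$$

This function decreases to zero, each of its derivatives is bounded, and $D'(y)\to0$. For $y\ge1$ and $k\ge1$,

$$|D'(y)|\ge cy^{-3/2},\qquad|D''(y)|\le\frac3{2y}|D'(y)|,\qquad D(k^2)\ge\sqrt{\omega_k/2}.\tag{5.4}$$

Define $\Lambda$ near zero by $\Lambda(D(y))=e^{-y}$. By (5.4), each derivative of $\Lambda$ at $D(y)$ is bounded by $e^{-y}$ times a polynomial in $y$. So $\Lambda$ extends smoothly by zero. Moreover,

$$\frac{\Lambda''}{\Lambda'}(D(y))=\frac{1+D''(y)/D'(y)}{|D'(y)|}\to\infty .$$

Thus $\lambda_*(2-s)=\Lambda'(s)$, given for small $s$, extends to a smooth profile.

For large $k$, write $s_k=D(y_k)$ and $x_k=-\log E_k$. By (5.3), $y_{k+1}=2x_k+O(1)$. Since $E_k/E_{k-1}\to0$, we eventually have $y_{k+1}-y_k\ge1$. Then (5.4) gives $s_k-s_{k+1}\ge cx_k^{-3/2}$, and (5.3) yields

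$$x_{k+1}\le x_k+\tfrac32\log x_k+C .$$

This proves the second claim. The same inequality gives $x_{k+1}\le x_k+\sqrt{x_k}$ for large $k$, and hence $x_k=O(k^2)$. Substituting back gives first $x_k=O(k\log k)$ and then

$$\limsup_{k\to\infty}\frac{x_k}{k\log k}\le\frac32,$$

which proves the third claim.

In particular, $y_k\le k^2$ for large $k$. By (5.4),

$$\|\mathbf z^k-\bar{\mathbf z}\|\ge cD(k^2)\ge c\sqrt{\omega_k/2}\ge\omega_k$$

for all sufficiently large $k$. □
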